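# How Much Can Channel Knowledge Gain Over Equidistant Sampling? The Golden Ratio for Reversible Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a status update system in which sampling is rate constrained and retransmissions are free. Under independent erasures, equidistant sampling is known to minimize the average age. We ask how much it can lose when the channel has memory and the competing sampler knows the past and present channel states. For every stationary, reversible, finite-state Markov erasure channel and every sampling budget, we show that equidistant sampling is within a factor $\varphi=(1+\sqrt5)/2$ of the optimal age. This constant cannot be lowered, even for Gilbert–Elliott channels with only acknowledgment feedback. The proof rests on a sharp inequality for finite reversible chains in continuous time. If a stopping time returns the chain to its initial law on a set, and its mean is at least the stationary mean hitting time $\theta$ of that set, then its variance is at least $\theta^2$.

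## I. Introduction

We consider a sampler that generates update packets under an average rate constraint, and a transmitter that sends the latest packet to a monitor in every slot. For independent erasures, Banerjee and Ulukus [1] found that an age-optimal sampler ignores the feedback and the erasure probability. It samples equidistantly, randomizing once between two adjacent periods.

When the channel has memory, feedback predicts outages. It can then pay to wait for the channel to recover before spending a sample. A designer who keeps the equidistant sampler needs no channel model, but would like to know the largest possible loss. Elementary bounds limit this loss to a factor of $2$, which is approached by a channel that cycles deterministically through its states. Common channel models, however, are time reversible. They include the Gilbert–Elliott channel and the birth–death models of fading.

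We find that the worst loss over reversible finite-state channels is exactly the golden ratio. More precisely, let $d$ be the reciprocal of the sampling budget, and let $\mu+\frac12$ be the age attained with no sampling constraint. For integer $d$, equidistant sampling has age $d/2+\mu$. We show that, for all $d\ge\mu$, every causal policy has age at least
$$\frac d2+\frac{\mu^2}{2d},$$
whatever the number of channel states. Gilbert–Elliott channels attain this bound asymptotically for each fixed ratio $d/\mu>1$. The quotient of the two expressions is largest at $d=\varphi\mu$, where it equals $\varphi$.

The closest works are [1] and its sequels [2], [3]. The sequels add a transmission constraint and delayed feedback, and give optimal or constant-factor policies for independent erasures. Rate-constrained sampling for a non-preemptive server is solved in [4]. The benefits of feedback and of channel state information under limits on transmissions are studied in [5] and [6], respectively. Gilbert–Elliott models appear in [7], [8], where [8] schedules periodically generated updates under an energy constraint. To our knowledge, no factor below $2$ was known for our problem on reversible channels.

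On the probabilistic side, hitting times of reversible chains are known to be poorly concentrated [9], [10]. A sampler is not restricted to a hitting time, as it has a clock and may pass over any number of good slots. Our variance inequality covers all such rules. We use several standard tools: limits of occupation measures [11], the occupation identity for stopping times [9, Ch. 2], $L^2$ estimates for stopped reversible chains in the spirit of [12], and a discrete form of the symmetrization in [13]. We prove every form that we need.

## II. System Model

The channel state $(Z_t)$ is a stationary, irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $\rho$. Unless stated otherwise, it is reversible, i.e., $\rho(z)P(z,z')=\rho(z')P(z',z)$. Slot $t$ is *good* if $Z_t$ belongs to a nonempty set $G$, and a transmission succeeds exactly in good slots. State-dependent erasure probabilities are included, since appending the outcome of the slot to the state preserves reversibility.

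The action $a(t)=1$ means that a packet is sampled at the start of slot $t$, and $a(t)=0$ otherwise. The transmitter sends its latest packet in every slot, even if that packet has already been delivered. If a packet sampled in slot $u$ is received in slot $t$, the age of the monitor becomes $v(t+1)=t+1-u$. Otherwise, $v(t+1)=v(t)+1$. The initial age $v(1)\ge1$ is fixed.

A policy $\pi$ chooses $a(t)$ from $Z_1,\dots,Z_t$ and independent randomization. Thus, it may know whether the current slot will succeed. Policies that use acknowledgments, or delayed or noisy state observations, are special cases. For $0<f_{\max}\le1$, we consider
$$
\begin{aligned}
\Delta^*=\inf_\pi\ &\Delta(\pi),\qquad \Delta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[v(t)],\\
\text{s.t. }\ &\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[a(t)]\le f_{\max}.
\end{aligned}\tag{1}
$$
We write
$$d=1/f_{\max},\qquad M=\mathbb E[\min\{j\ge0:Z_j\in G\}],\qquad \mu=M+\tfrac12 .$$

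Let $k=\lfloor d\rfloor$. The equidistant policy $\pi_R$ of [1] chooses, once and for all, period $k$ with probability $p$ and period $k+1$ otherwise, where $p/k+(1-p)/(k+1)=1/d$.

By stationarity, the distance back to the latest good slot has mean $M$. With period $j$, the packet sent in that slot has age $(j-1)/2$ on average over time. Hence period $j$ gives age $(j+1)/2+M$, and
$$\Delta(\pi_R)=D+M,\qquad D=k+1-\frac{k(k+1)}{2d}=\frac{d+1}2+\frac{(d-k)(k+1-d)}{2d}.\tag{2}$$

## III. Optimal Age

We first replace an arbitrary policy with a single stopping time.

**Lemma 1.** *Let $\pi$ be feasible for (1), with $\Delta(\pi)<\infty$. There are an initial law on $G$ and a randomized stopping time $N\ge1$ of the $P$-chain such that $Z_N$ has the same law as $Z_0$, and*
$$\mathbb E N\ge d,\qquad \frac{\mathbb E[N(N+1)]}{2\,\mathbb EN}\le\Delta(\pi).\tag{3}$$

*Proof.* Call a slot a *delivery* if the monitor receives a new packet in it, and count slot $0$ as a delivery. Let $A_t$ be the time since the latest delivery in $\{0,\dots,t\}$. Then $v(t+1)\ge A_t+1$, and each delivery after slot $0$ uses a different sample.

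Take horizons along which the lower limit in (1) is attained. The time-averaged laws of $(A_t,Z_t,A_{t+1},Z_{t+1})$ are tight, since $\Delta(\pi)<\infty$. Any limit point $(A,Z,A',Z')$ has the following properties:

- $(A,Z)$ and $(A',Z')$ have the same law, and given $(A,Z)$, the law of $Z'$ is $P(Z,\cdot)$.
- $A'\in\{0,A+1\}$, and $A'=0$ implies $Z'\in G$.
- $\mathbb P(A=0)\le1/d$ and, by Fatou's lemma, $\mathbb EA+1\le\Delta(\pi)$.

The first two properties force $\mathbb P(A=0)>0$. Run a stationary Markov chain with this two-step law, condition on $A_0=0$, and let $N$ be the first return of $A$ to $0$. Then $Z$ is a $P$-chain, and the conditional probability of stopping at step $j$ depends only on $(j,Z_{j-1},Z_j)$.

Stationarity gives $\mathbb P(A=j)=\mathbb P(A=0)\mathbb P(N>j)$. Thus $\mathbb EN=1/\mathbb P(A=0)$, and (3) follows. Splitting $\{A'=0,Z'=z\}$ according to the value of $A$ shows that $Z_N$ has the law of $Z_0$. ∎

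Since $(N-k)(N-k-1)\ge0$, (3) gives $\Delta^*\ge D$. Also, sampling in every slot minimizes the age on every sample path. Therefore,
$$\Delta^*\ge\max\{D,M+1\}.\tag{4}$$

**Remark 1.** So far we have not used reversibility, and (2) and (4) give $\Delta(\pi_R)<2\Delta^*$. For a deterministic cycle of $k$ states with one good state and $d=k$, we have $\Delta(\pi_R)=k$ and $\Delta^*=(k+1)/2$. Thus, without reversibility, the factor $2$ cannot be improved.

Next, we show that reversibility prevents such a stopping time from being concentrated. We work in continuous time, and define
$$\ell(d,\theta)=\begin{cases}\dfrac d2+\dfrac{\theta^2}{2d},& d\ge\theta,\\[4pt] \theta,& d<\theta.\end{cases}$$
This function is continuous, and is nondecreasing in $d$.

**Theorem 1.** *Let $X$ be an irreducible, reversible, continuous-time Markov chain on a finite set. Let $G$ be a nonempty proper subset, and let $\theta$ be the mean hitting time of $G$ from stationarity. Let $Y>0$ be a randomized stopping time with finite mean $\bar Y$, such that $X_0$ and $X_Y$ have the same law, concentrated on $G$. Then*
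$$\frac{\mathbb E[Y^2]}{2\bar Y}\ge\ell(\bar Y,\theta).$$
*In particular, $\operatorname{Var}Y\ge\theta^2$ whenever $\bar Y\ge\theta$.*

We prove Theorem 1 through three lemmas. We may assume $\mathbb E[Y^2]<\infty$, and we rescale time so that $\theta=1$. Until the end of this proof, $\rho$ is the stationary law of $X$ and $L$ is its generator. Inner products and norms are those of $L^2(\rho)$. The form $\mathcal E(f,g)=\langle f,-Lg\rangle$ is symmetric and positive semidefinite. We define
$$y_t(z)=\frac{\mathbb P(X_t=z,\,Y>t)}{\rho(z)},\qquad x_t=\int_t^\infty y_b\,db,\qquad \psi_t(z)=\frac{\mathbb P(X_Y=z,\,Y>t)}{\rho(z)}.$$
Thus $\langle1,y_t\rangle=\mathbb P(Y>t)$ and $\langle1,x_t\rangle=\mathbb E(Y-t)_+$. The function $\psi_t$ is nonincreasing in $t$ and vanishes outside $G$.

On $\{Y>t\}$, Dynkin's formula between times $t$ and $Y$ gives $\langle\psi_t-y_t,f\rangle=\langle x_t,Lf\rangle$ for every $f$. By reversibility,
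$$-Lx_t=y_t-\psi_t.\tag{5}$$
As $y_0=\psi_0$, the function $x_0$ is constant and equals $\bar Y$.

Let $m(z)$ be the mean hitting time of $G$ from $z$. Outside $G$, we have $Lm=-1$. On $G$, we have $m=0$ and $Lm\ge0$. Consequently,
$$\mathcal E(m,m)=\langle1,m\rangle=1,\qquad \langle m,y_t\rangle=\mathcal E(m,x_t)\le\langle1,x_t\rangle.$$
Integrating the last inequality over $t\ge s$ gives
$$\langle m,x_s\rangle\le\tfrac12\,\mathbb E[(Y-s)_+^2],\qquad s\ge0.\tag{6}$$
With $s=0$, this proves Theorem 1 for $\bar Y\le1$. From now on, we assume $\bar Y>1$ and fix $s=\bar Y-1$.

The first lemma is an energy estimate.

**Lemma 2.** *We have*
$$\int_0^\infty\min\{t,s\}\,\|y_t\|^2\,dt\le\langle m,x_s\rangle-\frac{\|x_s\|^2}2+\frac{s^2+s-1}2.$$

*Proof.* By (5), $\frac{d}{dt}\mathcal E(x_t,x_t)=-2\langle y_t,y_t-\psi_t\rangle$ almost everywhere. Using $\psi_t\le\psi_b$ for $t\ge b$, and then (5) again,
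$$\int_b^\infty\|y_t\|^2dt\le\tfrac12\mathcal E(x_b,x_b)+\langle x_b,\psi_b\rangle=\langle x_b,y_b\rangle-\tfrac12\mathcal E(x_b,x_b).$$
Expanding $\mathcal E(x_b-m,x_b-m)\ge0$ gives $\mathcal E(x_b,x_b)\ge2\langle m,y_b\rangle-1$. Hence
$$\int_b^\infty\|y_t\|^2dt\le\langle x_b,y_b\rangle-\langle m,y_b\rangle+\tfrac12 .$$
Integrate over $b\in[0,s]$, and use $x_0=s+1$. ∎

The second lemma compares $x_t$ with a truncation of $m$. For each state, we set
$$n_t=\big(m-(s-t)_+\big)_+,\qquad h_t=\begin{cases}(1-x_t/n_t)(n_ty_t-x_t),& x_t<n_t,\\ 0,&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 3.** *For every $t\ge0$, we have $\langle1,h_t\rangle\le0$.*

*Proof.* We drop the index $t$. Let $\chi=(1-x/n)_+$ where $n>0$, and $\chi=0$ elsewhere.

A state with $\chi>0$ lies outside $G$, so $y=-Lx$ there. Moreover, $n\ge m-(s-t)_+$ everywhere, with equality at this state, so $Ln\ge Lm=-1$ there. Thus $h\le\chi\,(xLn-nLx)$. By reversibility,
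$$\langle1,h\rangle\le\frac12\sum_{z\ne z'}\rho(z)L(z,z')\big(\chi(z)-\chi(z')\big)\big(x(z)n(z')-n(z)x(z')\big).$$
If $n(z),n(z')>0$, the summand is nonpositive, because $\chi$ is a nonincreasing function of $x/n$. If $n(z')=0$, the product of the last two factors is $-\chi(z)n(z)x(z')\le0$. The case $n(z)=0$ is symmetric. ∎

The third lemma concerns a single state, and involves no probability.

**Lemma 4.** *Let $s>0$ and $m\ge0$ be numbers. Let $t\mapsto x_t\ge0$ be nonincreasing, Lipschitz and integrable on $[0,\infty)$, with $x_0=s+1$. Put $y=-x'$, and define $n,h$ by (7). Then*
$$J:=\int_0^s\frac ts(y-1)^2dt+\int_s^\infty(y^2+x)\,dt+\int_0^\infty h\,dt\ \ge\ 2x_s+\frac m2-1.$$

*Proof.* If $m=0$, then $h=0$. Using $y^2+x\ge2y\sqrt x$, we get $J\ge\frac43x_s^{3/2}\ge2x_s-\frac23$, which suffices.

Assume $m>0$, and let $t_0=\inf\{t:x_t<n_t\}$. As $n-x$ is nondecreasing, $x<n$ on $(t_0,\infty)$. On this interval, with $S=nx-x^2/2$,
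$$h=-S'+\frac{x^2}n-(1-n')x.$$
Here $n'=1$ before time $s$, and $n'=0$ afterwards. Therefore,
$$J=\int_0^s\frac ts(y-1)^2dt+\int_s^\infty y^2dt+S_{t_0}+\int_{t_0}^\infty\frac{x^2}n\,dt+\int_s^{\max\{s,t_0\}}x\,dt.\tag{8}$$

*Case 1: $t_0\ge s$.* Then $x_{t_0}=m$ and $S_{t_0}=m^2/2$. We use $y^2+x\ge2y\sqrt x$ on $(s,t_0)$, and $y^2+x^2/m\ge2xy/\sqrt m$ on $(t_0,\infty)$. This gives
$$J\ge\tfrac43\big(x_s^{3/2}-m^{3/2}\big)+m^{3/2}+\tfrac12m^2\ge2x_s-\tfrac23-\tfrac13m^{3/2}+\tfrac12m^2.$$
With $\omega=\sqrt m$, the last expression exceeds $2x_s+m/2-1$ by $(\omega-1)^2(3\omega^2+4\omega+2)/6\ge0$.

*Case 2: $t_0<s$.* Put $w=s-t_0$ and $\nu=n_{t_0}=m-w\ge0$. If $t_0>0$, then $x_{t_0}=\nu$ and $S_{t_0}=\nu^2/2$. If $t_0=0$, then $1\le x_0\le\nu$ and $S_0\ge\int_0^1(\nu-u)\,du$. In both cases, $S_{t_0}\ge\nu-\frac12$.

Let $\eta\in[0,1]$. On $(t_0,s)$, we have $t/s\ge(t-t_0)/w$ and $(y-1)^2\ge2\eta(1-y)-\eta^2$. Integrating by parts,
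$$\int_0^s\frac ts(y-1)^2dt\ge(2\eta-\eta^2)\frac w2+2\eta x_s-\frac{2\eta}w\int_{t_0}^sx\,dt.$$
Completing squares gives two further bounds,
$$\int_{t_0}^s\Big(\frac{x^2}n-\frac{2\eta x}w\Big)dt\ge-\frac{\eta^2}{w^2}\int_{t_0}^sn\,dt=-\eta^2\Big(\frac\nu w+\frac12\Big),$$
$$\int_s^\infty\Big(y^2+\frac{x^2}m\Big)dt\ge\frac{x_s^2}{\sqrt m}\ge2(1-\eta)x_s-(1-\eta)^2\sqrt m.$$
We substitute these into (8). With $c=(\nu+1)/2$,
$$J-\Big(2x_s+\frac m2-1\Big)\ge c-(1-\eta)^2\Big(\frac w2+\sqrt m\Big)-\eta^2\Big(\frac\nu w+\frac12\Big).\tag{9}$$
Since $\sqrt m\le(1+m)/2$, we have $w/2+\sqrt m\le c+w$. Since $\nu\le c^2$ and $\frac12\le c$, we have $\nu/w+\frac12\le c(c+w)/w$. For $\eta=w/(c+w)$, the right side of (9) is therefore at least
$$c-\frac{c^2}{c+w}-\frac{cw}{c+w}=0.\qquad∎$$

*Proof of Theorem 1.* Let
$$I=\tfrac12\mathbb E[(Y-s)_+^2],\qquad u=\mathbb E(Y-s)_+,\qquad W=\int_0^\infty\min\{t,s\}\|y_t\|^2dt.$$
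Note that $\|x_s\|\ge u\ge\bar Y-s=1$. Thus, Lemma 2 and (6) give
$$W\le I+\frac{s^2+s}2-1.\tag{10}$$

Now apply Lemma 4 at each state, average with respect to $\rho$, use Lemma 3, and multiply by $s$. We obtain
$$W-2\int_0^st\,\mathbb P(Y>t)\,dt+\frac{s^2}2+sI\ge2su-\frac s2.$$
Moreover,
$$\int_0^st\,\mathbb P(Y>t)\,dt\ge s\int_0^s\mathbb P(Y>t)\,dt-\frac{s^2}2=s(s+1-u)-\frac{s^2}2.$$
Hence $W\ge(s^2+3s)/2-sI$. Comparing with (10) gives $(s+1)I\ge s+1$. Finally,
$$\operatorname{Var}Y+1=\mathbb E[(Y-s)^2]\ge2I\ge2.\qquad∎$$

We now return to the slotted channel. The parameter $\alpha$ in the next theorem will absorb the rounding term in (2).

**Theorem 2.** *For every channel of Section II, every $d\ge1$ and every $\alpha\in(0,\frac12)$,*
$$\Delta^*\ge\ell(d,M+\alpha)+\alpha(1-2\alpha).\tag{11}$$
*In particular, letting $\alpha\to\frac12$, we have $\Delta^*\ge\ell(d,\mu)$.*

*Proof.* Take a feasible $\pi$ with finite age, and take $N$ from Lemma 1. We may assume that $P$ has no self-loops. If it has one, append to the state a bit that flips at every step and starts uniform and independent. The new chain is irreducible and reversible, with the same $M$, and $N$ keeps the properties in Lemma 1.

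For $\varepsilon>0$, we build a continuous-time chain $X$. Its states are the original states $z$ and the ordered pairs $(z,z')$ with $P(z,z')>0$. Its rates are
$$z\to(z,z'):\ \frac{P(z,z')}{\varepsilon\alpha},\qquad (z,z')\to z:\ \frac1\alpha,\qquad (z,z')\to(z',z):\ \frac1{1-2\alpha}.$$
This chain is irreducible, and is reversible for the weights $\varepsilon\rho(z)$ and $\rho(z)P(z,z')$. We keep the same set $G$ of original states.

Call the passage from one original state to a different one a *step*. All edges carry the same rates, and an edge is drawn afresh from $P(z,\cdot)$ at each departure from $z$. Hence the steps form a $P$-chain, and their durations are i.i.d. and independent of that chain.

As $\varepsilon\to0$, the time spent at $z$ during a step vanishes in $L^2$. The remaining time is a passage through two phases. They exchange at rate $1/(1-2\alpha)$, and the second is absorbed at rate $1/\alpha$. The Laplace transform of this time is
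$$\frac1{1+\lambda+\alpha(1-2\alpha)\lambda^2}.$$
Thus, the step duration has limiting mean $1$ and limiting variance $1-2\alpha(1-2\alpha)$.

The stationary mass of the original states tends to zero. From a stationary pair, $X$ reaches an original state in mean time $\alpha$. That state has law $\rho$, as the weights of the pairs are symmetric. On average, $M$ further steps reach $G$. Hence the stationary mean hitting time of $G$ tends to $M+\alpha$.

Apply the stopping rule $N$ to the steps, and let $Y$ be the time at which step $N$ ends. Then $Y$ satisfies the hypotheses of Theorem 1. As $\varepsilon\to0$,
$$\mathbb EY\to\mathbb EN,\qquad\frac{\mathbb E[Y^2]}{2\,\mathbb EY}\to\frac{\mathbb E[N(N+1)]}{2\,\mathbb EN}-\alpha(1-2\alpha).$$
Theorem 1, (3) and the monotonicity of $\ell$ now give (11). ∎

**Remark 2.** Consider independent erasures with $d-M$ a positive integer. Wait $d-M$ slots after each sample, and then sample in the first good slot. The intervals have mean $d$ and variance $M(M+1)$, so the age is $\ell(d,\mu)+\frac12-\frac1{8d}$. At these budgets, and with current state information, no reversible channel with the same $M$ beats the memoryless channel by half a slot.

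Next, we show that acknowledgments alone can attain the lower bound asymptotically. For $K>1$, consider the Gilbert–Elliott channel with one good and one bad state. It leaves the good state with probability $K^{-1/2}$, and the bad state with probability $K^{-1}$.

For $r>1$, let $\tau=\lceil(r-1)K\rceil$. The wait-and-sample policy $\pi_W$ samples in slot $1$. After a sample in slot $u$, it samples in the first slot $t\ge u+\tau$ for which slot $t-1$ was acknowledged. We set the budget $1/d$ equal to its sampling rate.

**Theorem 3.** *For fixed $r>1$, as $K\to\infty$,*
$$\frac d\mu\to r,\qquad\frac{\Delta(\pi_W)}{\ell(d,\mu)}\to1,\qquad\frac{\Delta(\pi_R)}{\Delta(\pi_W)}\to\frac{r^2+2r}{r^2+1}.$$

*Proof.* The bad state has stationary probability $\rho_b=1/(1+K^{-1/2})$, so $M=K\rho_b\sim K$. Every sample except the first follows a good slot. Thus, after the first one, the sampling intervals $Y$ are i.i.d.

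Each interval equals $\tau$ plus, with probability
$$\beta=\rho_b\big(1-(1-K^{-1/2}-K^{-1})^\tau\big)\to1,$$
a geometric variable on $\{1,2,\dots\}$ with mean $K$. Therefore,
$$d=\tau+\beta K\sim rK,\qquad\operatorname{Var}Y=\beta(2K^2-K)-\beta^2K^2\sim K^2.$$

Each packet is delivered before the next sample. The number of its failed transmissions has mean $K^{-1/2}K=\sqrt K$, and is independent of the preceding interval. Each failure adds the length of that interval to the accumulated age. Hence
$$\Delta(\pi_W)=\frac{d+1}2+\frac{\operatorname{Var}Y}{2d}+\sqrt K\sim K\,\frac{r^2+1}{2r}.\tag{12}$$
By (2), $\Delta(\pi_R)\sim K(r/2+1)$, and the claims follow. ∎

**Remark 3.** Theorem 3 also shows that the variance bound in Theorem 1 is sharp, for every ratio $\bar Y/\theta>1$. Any better constant would carry through the proof of Theorem 2 and contradict (12).

We can now answer the question in the title.

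**Theorem 4.** *For every stationary, irreducible, reversible, finite-state Markov erasure channel and every $f_{\max}\in(0,1]$,*
$$\Delta(\pi_R)<\varphi\,\Delta^*,\qquad\varphi=\frac{1+\sqrt5}2.$$
*No smaller constant is valid, even for Gilbert–Elliott channels and competing policies that use only acknowledgments.*

*Proof.* If $d\le4$, then $D\le\frac52$, so $D-1\le\frac35D$. By (2) and (4),
$$\Delta(\pi_R)=(D-1)+(M+1)\le\tfrac85\Delta^*<\varphi\Delta^*.$$

Now let $d>4$. For every $\theta>0$, we have $\varphi\,\ell(d,\theta)\ge d/2+\theta$. For $d\ge\theta$, the difference between the two sides is $(d-\varphi\theta)^2/(2\varphi d)$. For $d<\theta$, the inequality follows from $\varphi>\frac32$. Taking $\alpha=\varphi/4$ in (11),
$$\varphi\Delta^*\ge\frac d2+M+\alpha+\varphi\alpha(1-2\alpha)=\frac d2+M+\frac{\varphi^3}8>\frac d2+M+0.529.$$
On the other hand, since $k\ge4$,
$$\frac{(d-k)(k+1-d)}{2d}\le\frac{(\sqrt{k+1}-\sqrt k)^2}2\le\frac{(\sqrt5-2)^2}2<0.028.$$
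Thus (2) gives $\Delta(\pi_R)<d/2+M+0.528$, which proves the inequality.

For sharpness, take $r=\varphi$ in Theorem 3, and note that $(\varphi^2+2\varphi)/(\varphi^2+1)=\varphi$. ∎

## IV. Numerical Results

We evaluate the formulas (2) and (12) for the channels of Theorem 3 with $r=\varphi$. In each row, the optimal age lies between $\ell(d,\mu)$ and $\Delta(\pi_W)$.

| $K$ | $d$ | $\ell(d,\mu)$ | $\Delta(\pi_W)$ | $\Delta(\pi_R)$ | $\Delta(\pi_R)/\Delta(\pi_W)$ |
|---|---|---|---|---|---|
| $10^2$ | 153 | 104 | 119 | 168 | 1.41 |
| $10^3$ | 1588 | 1090 | 1140 | 1764 | 1.55 |
| $10^4$ | 16082 | 11089 | 11250 | 17942 | 1.59 |

The ratio approaches $\varphi\approx1.618$ as the good periods become long compared with a slot and short compared with an outage.
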